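\documentclass[12pt]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\eqd}{\stackrel{\mathsf d}{=}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title[The classification of ergodic interpolation]{The classification of ergodic interpolation for Schur stable autoregressive processes with invertible matrix and integrable noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

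\begin{abstract}
An autoregressive process $X_t=QX_{t-1}+\xi_t$ satisfies the ergodic interpolation condition of Barrera, da Costa and H\"ogele if each of its marginal laws is an affine image of the stationary law. We determine all such processes in every dimension, assuming that $Q$ is invertible and Schur stable, the noise is integrable, and the stationary law is not carried by a hyperplane. They are direct sums of a Gaussian autoregression and finitely many Kolmogorov chains, that is, iterated integrals of operator-stable L\'evy processes, which $Q$ permutes and rescales. Chains of length at least two give new examples already in the plane. Under the same assumptions, finite variance forces Gaussian noise, and the only non-Gaussian $\mathsf{AR}(p)$ examples are purely seasonal with stable innovations. For every process in the classification we find the exact order of the Wasserstein and Sliced Wasserstein distances to equilibrium.
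\end{abstract}

\maketitle

\section{\textbf{Introduction}}

A planar example shows the phenomenon studied here. Let $L$ be a centered $\alpha$-stable L\'evy process on the line with $1<\alpha<2$. Fix $q\in(0,1)$, put $\theta=q^\alpha$, and consider $X_t=QX_{t-1}+\xi_t$, $X_0=0$, where
\[
Q=\begin{pmatrix}q&0\\0&q^{1+\alpha}\end{pmatrix},\qquad
\xi_t\eqd\int_\theta^1\binom{1}{u}\,dL_u .
\]
By self-similarity of $L$, applying $Q$ turns the integral over $[a,b]$ into the integral over $[\theta a,\theta b]$, in law. Hence $X_t$ corresponds to $[\theta^t,1]$ and the limit $X_\infty$ to $[0,1]$. An affine change of the variable $u$ gives
\begin{equation}\label{eq:example}
X_t\eqd A_tX_\infty,\qquad
A_t=\begin{pmatrix}1&0\\ \theta^t&1\end{pmatrix}
\begin{pmatrix}(1-\theta^t)^{1/\alpha}&0\\0&(1-\theta^t)^{1+1/\alpha}\end{pmatrix}.
\end{equation}
The jumps of $X_\infty$ have all slopes in $[0,1]$, while those of $X_t$ have slopes in $[\theta^t,1]$. So the law of $X_t$ is not a convolution power of the stationary law, and no choice of coordinates makes the components independent.

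The property that every marginal is an affine image of $X_\infty$ was introduced by Barrera, da Costa and H\"ogele \cite{BCH} under the name \emph{ergodic interpolation}. They use it to bound the Wasserstein distance to equilibrium by the distance of the means plus a term of order $\|A_t-I\|$. They verify it for Gaussian noise, and for isotropic stable noise with scalar $Q$, and in both cases the second term decays faster than the first. They state that on the line only Gaussian and stable noises qualify, and they leave the higher dimensional case open.

We settle this problem for invertible $Q$, under the moment hypothesis of \cite{BCH}. Theorem~\ref{thm:main} shows that, apart from Gaussian noise, the mechanism behind \eqref{eq:example} is the only one. The non-Gaussian part of the process splits into blocks $\int e^{uN}dL_u$, where $N$ is nilpotent and $L$ is operator-stable. Thus a condition imposed at integer times forces a continuous action of the affine group of the line on each block. We do not assume that $Q$ is diagonalizable, that the noise is regular or infinitely divisible, or anything about the matrices $A_t$. Corollaries~\ref{cor:variance} and \ref{cor:arp} treat light tails and $\mathsf{AR}(p)$ models. Theorem~\ref{thm:rates} gives the exact order of the distance to equilibrium, and shows that under our hypotheses ergodic interpolation always produces two exponentially separated time scales.

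For centered noise, ergodic interpolation is the system of equations
\begin{equation}\label{eq:system}
X_\infty\eqd A_tX_\infty+Q^tX_\infty',\qquad t\in\bN,
\end{equation}
where $X'_\infty$ is an independent copy of $X_\infty$. A single equation of this kind is a problem on identically distributed linear forms. The scalar theory of P\'olya and Linnik is presented in \cite{KLR}, and Ghurye and Olkin \cite{GO} characterize the normal law through matrix coefficients. In the language of smoothing transforms, the solutions are described for nonnegative matrices by Mentemeier \cite{Men} and for similarities by Meiners and Mentemeier \cite{MM}. Those results start from given weights with a prescribed structure, whereas in \eqref{eq:system} the $A_t$ are unknown. The closest precedent is Sharpe's theory of operator-stable laws \cite{Sharpe,JM}, which describes the random walks ($Q=I$) whose marginals all have one affine type. Sharpe's laws are our blocks with $N=0$. Blocks with $N\neq0$ are jump versions of Kolmogorov's diffusion \cite{Kol}, whose dilation structure is studied in \cite{LP}; stable chains appear, for instance, in \cite{HM}. Sampling them at geometric times is a form of Lamperti's transformation \cite{Lam}.

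The proof works with the L\'evy measure $M$ of $X_\infty$. Its first step adapts Urbanik's method of decomposability semigroups \cite{Urb}. It writes $M$ as the occupation measure of a linear flow, as for operator-selfdecomposable laws \cite{SY}. We then magnify $M$ near the subspace from which this flow starts, which reveals $N$. An analytic continuation in the parameter $\theta^t$ controls the rotational part of $Q$, and a monodromy argument separates the Gaussian part from the jumps. Section~\ref{s:setup} fixes the setting, Section~\ref{s:main} states the results, and the appendices contain the proofs.

\smallskip
\noindent\textbf{Notation:} We write $|\cdot|$ for a Euclidean norm, $\|\cdot\|$ for the operator norm, $\rho(Q)$ for the spectral radius, and $g_*\mu$ for the image of a measure under $g$. For $c>0$, the symbol $c_*$ refers to the map $x\mapsto cx$. The relation $a_t\asymp b_t$ means that $a_t/b_t$ stays between two positive constants. We use the real Jordan decomposition $Q=Q_hOe^J$ into commuting factors. Here $Q_h$ is diagonalizable with positive eigenvalues, $O$ generates a relatively compact group, and $J$ is nilpotent. The eigenvalues of $Q_h$ are the \emph{moduli} of $Q$, and its eigenspaces are the \emph{modulus spaces}.

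\section{\textbf{The setup}}\label{s:setup}

\subsection{\textbf{The autoregressive model and the hypotheses}}
For i.i.d. random vectors $(\xi_t)$ in $\bR^d$ let
\[
X_t(x)=QX_{t-1}(x)+\xi_t,\quad t\in\bN,\qquad X_0(x)=x .
\]

\begin{hypothesis}[Schur stability and invertibility]\label{h:Q}
Every eigenvalue $q$ of $Q$ satisfies $0<|q|<1$.
\end{hypothesis}

\begin{hypothesis}[Moment and non-degeneracy]\label{h:xi}
We have $\bE|\xi_1|<\infty$, and the law of $X_\infty:=\sum_{j\ge0}Q^j\xi_{j+1}$ is not carried by an affine hyperplane.
\end{hypothesis}

Non-degeneracy can always be achieved by centering and restricting to the $Q$-invariant subspace spanned by the stationary law.

\subsection{\textbf{Ergodic interpolation}}
Following \cite{BCH}, the process satisfies \emph{ergodic interpolation at time $t$} if for each $x$ there are a deterministic matrix $A_t(x)$ and vector $v_t(x)$ with $X_t(x)\eqd A_t(x)X_\infty+v_t(x)$. Put $m=\bE X_\infty$. Let $\mu$ be the law of $X_\infty-m$, and let $\mu_t$ be the law of $X_t(x)-\bE X_t(x)$, which does not depend on $x$. The condition says that $\mu_t=A_{t*}\mu$ for some matrix $A_t$. In any case,
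\begin{equation}\label{eq:conv}
\mu=\mu_t*Q^t_*\mu .
\end{equation}

\subsection{\textbf{Kolmogorov blocks}}

\begin{definition}\label{def:block}
A \emph{Kolmogorov block} $(V,N,L)$ consists of
\begin{itemize}
\item a nonzero space $V=V_0\oplus\dots\oplus V_n$;
\item a linear map $N$ with $NV_k=V_{k+1}$, where $V_{n+1}=\{0\}$;
\item a centered L\'evy process $L$ in $V_0$ without Gaussian part, whose law spans $V_0$.
\end{itemize}
We require that $L_a\eqd a^BL_1$ for all $a>0$, for some linear map $B$ of $V$ which preserves every $V_k$, commutes with $N$, and has eigenvalues with real parts in $(\frac12,1)$.
\end{definition}

For $0\le a\le b$ put $Z[a,b]=\int_a^be^{uN}dL_u$. The vector $Z[0,1]$ has the law at time one of the chain $dY_u=NY_u\,du+dL_u$, $Y_0=0$. Let $D_s$ act as $s^k$ on $V_k$. Since $D_se^{uN}=e^{suN}$ on $V_0$, a change of variables gives
\begin{equation}\label{eq:T}
Z[s,1]\eqd T(s)Z[0,1],\qquad T(s):=e^{sN}D_{1-s}(1-s)^B,\quad 0\le s<1 .
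\end{equation}
We set $T(1)=0$. If $\Lambda_0$ is the L\'evy measure of $L$, then $Z[0,1]$ has the L\'evy measure
\begin{equation}\label{eq:blockM}
M=\int_0^1e^{uN}_*\Lambda_0\,du .
\end{equation}
For a given grading, \emph{a measure of the form \eqref{eq:blockM} determines $\Lambda_0$ and $N$}. Indeed, let $\pi_k$ be the projection onto $V_k$. Then $\Lambda_0=\pi_{0*}M$, and the conditional mean of $\pi_kx$ given $\pi_0x=v$ is $N^kv/(k+1)!$.

\subsection{\textbf{The Wasserstein and Sliced Wasserstein distances}}
For $r\ge1$, let $\cW_r(X,Y)$ be the infimum of $(\bE|X-Y|^r)^{1/r}$ over all couplings. Let $S\cW_r(X,Y)^r$ be the average of $\cW_r(\langle v,X\rangle,\langle v,Y\rangle)^r$ over the unit sphere. Then $S\cW_1\le S\cW_r\le\cW_r$ and $|\bE X-\bE Y|\le\cW_r(X,Y)$.

\section{\textbf{Main results}}\label{s:main}

\subsection{\textbf{The classification}}

\begin{theorem}[Classification of ergodic interpolation]\label{thm:main}
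Under Hypotheses~\ref{h:Q} and \ref{h:xi} the following are equivalent.
\begin{enumerate}
\item[(i)] Ergodic interpolation holds at every time $t\in\bN$.
\item[(ii)] Ergodic interpolation holds at all sufficiently large times.
\item[(iii)] There are a decomposition $\bR^d=G\oplus V^1\oplus\dots\oplus V^b$ with $QG=G$, Kolmogorov blocks $(V^i,N_i,L^i)$, a permutation $\tau$ of $\{1,\dots,b\}$ and numbers $\theta_i\in(0,1]$ such that
\begin{equation}\label{eq:Qaction}
QV^i=V^{\tau(i)},\qquad QN_i=\theta_iN_{\tau(i)}Q\ \text{ on }V^i,\qquad QL^i_1\eqd L^{\tau(i)}_{\theta_i},
\end{equation}
and
\begin{equation}\label{eq:noise}
\xi_1-\bE\xi_1\eqd\zeta+\sum_{i=1}^b Z^{\tau(i)}[\theta_i,1].
\end{equation}
The summands are independent, and $\zeta$ is a centered, possibly degenerate, Gaussian vector in $G$. The cases $G=\{0\}$ and $b=0$ are allowed.
\end{enumerate}
In this situation put $s_j(t)=\prod_{l=1}^t\theta_{\tau^{-l}(j)}$. The components of $\mu_t$ in $G,V^1,\dots,V^b$ are independent, and the one in $V^j$ is the law of $Z^j[s_j(t),1]$. In particular, $\mu$ is operator-stable.
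\end{theorem}

The core of the proof is a statement about L\'evy measures. A measure on $V\setminus\{0\}$ is \emph{admissible} if it integrates $|x|\wedge|x|^2$, and \emph{full} if no proper subspace carries it. It is \emph{indecomposable} if it is not carried by the union of two nonzero complementary subspaces. We write $[M]=\{g_*M:g\in GL(V)\}$.

\begin{theorem}[Rigidity of the L\'evy measure]\label{thm:rigid}
Let $Q\in GL(V)$ be Schur stable, and let $M$ be admissible, full and indecomposable. Suppose that $M-Q^t_*M\in[M]$ for all large $t$. Then there are a Kolmogorov block $(V,N,L)$ and $\theta\in(0,1)$ such that \eqref{eq:blockM} holds, $QN=\theta NQ$ and $Q_*\Lambda_0=\theta\Lambda_0$.
\end{theorem}

\noindent The two theorems are proved in Appendices~\ref{a:rigid} and \ref{a:main}.

\begin{corollary}[Light tails]\label{cor:variance}
Assume Hypotheses~\ref{h:Q} and \ref{h:xi}, and $\bE|\xi_1|^r<\infty$ for all $r<2$. Then ergodic interpolation holds at all times if and only if $\xi_1$ is Gaussian.
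\end{corollary}

\begin{corollary}[$\mathsf{AR}(p)$ models]\label{cor:arp}
Let $Y_t=\sum_{j=1}^p\varphi_jY_{t-j}+\epsilon_t$ be Schur stable with $\varphi_p\neq0$ and integrable, non-constant i.i.d. innovations. The state process $(Y_t,\dots,Y_{t-p+1})$ satisfies ergodic interpolation at all times in exactly two cases:
\begin{enumerate}
\item $\epsilon_1$ is Gaussian;
\item $\varphi_1=\dots=\varphi_{p-1}=0$, and $\epsilon_1$ is $\alpha$-stable with $1<\alpha<2$, and symmetric about its mean if $\varphi_p<0$.
\end{enumerate}
\end{corollary}

\subsection{\textbf{Exact ergodic rates}}

\begin{theorem}[Two time scales]\label{thm:rates}
Assume Hypotheses~\ref{h:Q} and \ref{h:xi} and ergodic interpolation at all times. Let $r\ge1$ satisfy $\bE|\xi_1|^r<\infty$, and put
\[
\delta_t=\|Q^t|_G\|^2+\sum_{j=1}^bs_j(t).
\]
There are $c,C>0$ such that for all $x\in\bR^d$ and $t\in\bN$
\[
c\big(|Q^t(x-m)|+\delta_t\big)\le S\cW_r(X_t(x),X_\infty)\le\cW_r(X_t(x),X_\infty)\le|Q^t(x-m)|+C\delta_t .
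\]
Moreover, $\lim_{t\to\infty}\delta_t^{1/t}<\rho(Q)$.
\end{theorem}

\noindent The upper bound uses the coupling of \cite[Theorem~3.3]{BCH}. In the example of the introduction, $\delta_t=q^{\alpha t}$. The corollaries and Theorem~\ref{thm:rates} are proved in Appendix~\ref{a:rest}.

\subsection{\textbf{The role of the hypotheses}}

Invertibility cannot be dropped, since for $Q=0$ every noise satisfies ergodic interpolation. Singular matrices, including the augmented $\mathsf{ARMA}$ matrices of \cite{BCH}, are not classified here. Without a first moment, even the splitting into a Gaussian part and a jump part fails.

\begin{example}
Let $w$ be a Brownian motion and $S$ an independent symmetric $\frac23$-stable L\'evy process. Put
\[
Z[a,b]=\Big(w_b-w_a,\ \int_a^bu\,dw_u+S_b-S_a\Big),\qquad Q=\mathsf{diag}(\theta^{1/2},\theta^{3/2}),\qquad \xi_1\eqd Z[\theta,1].
\]
Then \eqref{eq:example} holds with $\alpha=2$. The Gaussian part of $X_\infty$ has full rank, and its L\'evy measure is nonzero.
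\end{example}

\appendix

\section{\textbf{Infinite divisibility}}

\begin{lemma}\label{lem:ID}
Assume Hypotheses~\ref{h:Q} and \ref{h:xi}, and $\mu_t=A_{t*}\mu$ for large $t$. Then $\mu$ is infinitely divisible with an admissible L\'evy measure $M$. If $\Sigma$ is the covariance of its Gaussian part, then for large $t$ the matrix $A_t$ is invertible and
\begin{equation}\label{eq:triple}
\Sigma=A_t\Sigma A_t^T+Q^t\Sigma(Q^t)^T,\qquad M=A_{t*}M+Q^t_*M .
\end{equation}
\end{lemma}

\begin{proof}
The map $g\mapsto\int|gx|\,d\mu$ is a norm on matrices. By Jensen's inequality, the matrices $g$ for which $g_*\mu$ is a convolution factor of $\mu$ form a bounded set. Cluster points of $(A_t)$ preserve $\mu$, so they are invertible, and so is $A_t$ for large $t$.

Fix such a $t$ and put $g_0=A_t$, $g_1=Q^t$. By \eqref{eq:conv}, $\mu$ is the convolution of the $2^n$ laws $w_*\mu$, where $w=g_{i_1}\cdots g_{i_n}$. All such words are therefore uniformly bounded. For a given $w$, let $w_k=g_{i_1}\cdots g_{i_{k-1}}g_{1-i_k}$. Then $\|w\|\le C\|w_k\|$, because $g_0$ and $g_1$ are invertible. Also
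\[
\mu=w_{1*}\mu*\dots*w_{n*}\mu*w_*\mu .
\]
For independent centered vectors, the Marcinkiewicz--Zygmund and Jensen inequalities give $\bE|\sum Y_k|\ge c(\sum(\bE|Y_k|)^2)^{1/2}$. Hence $\|w\|\le C'/\sqrt n$. Thus $\mu$ is the law of the row sums of a null array, and it is infinitely divisible \cite[Theorem~9.3]{Sato}. The first moment gives admissibility \cite[Theorem~25.3]{Sato}. Uniqueness of the L\'evy triplet gives \eqref{eq:triple}.
\end{proof}

\section{\textbf{Basic properties of L\'evy measures}}

From now on, L\'evy measures live on $V\setminus\{0\}$, and mass sent to the origin is discarded. Convergence is vague unless stated otherwise. The \emph{span} of a measure is the smallest subspace carrying it. For a linear map $X$, define the distribution $X\cdot M$ by
\[
\langle X\cdot M,\varphi\rangle=\int\langle\nabla\varphi(x),Xx\rangle\,M(dx).
\]
It is the derivative of $e^{sX}_*M$ at $s=0$, and
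\begin{equation}\label{eq:duhamel}
M-e^{-sX}_*M=\int_0^se^{-rX}_*(X\cdot M)\,dr .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $M\neq0$ be admissible.
\begin{enumerate}
\item The map $g\mapsto g_*M$ is continuous. If $M$ is full and the measures $g_{n*}M$ are dominated by one admissible measure, then $(g_n)$ is bounded. For full $M$, the set $K(M)=\{g:g_*M=M\}$ is a compact group with Lie algebra $\{X:X\cdot M=0\}$.
\item If $Q$ is invertible and Schur stable and $Q_*M=\theta M$, then $\theta<1$, and the moduli of $Q$ on the span of $M$ lie in $(\theta,\theta^{1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
These facts are standard, cf.~\cite{JM}. Continuity follows by dominated convergence. If $\|g_n\|\to\infty$ and $g_n/\|g_n\|\to g$, then $g_n$ sends the set $\{gx\ne0\}$, which has positive mass, to infinity. The Lie algebra is read off from \eqref{eq:duhamel}.

For (2), decompose $V\setminus\{0\}$ into the images of a fundamental domain of $Q$. Admissibility gives
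\[
\sum_{k\in\bZ}\theta^{-k}\big(|Q^kv|\wedge|Q^kv|^2\big)<\infty\quad\text{for $M$-almost every }v .
\]
Thus $|Q^kv|=o(\theta^{k/2})$ and $|Q^{-k}v|=o(\theta^{-k})$ as $k\to\infty$.
\end{proof}

Call a measure \emph{diffuse on} a subspace $W$ if it is carried by $W$ and vanishes on every proper subspace of $W$. Removing first all lines of positive mass, then all planes, and so on, we obtain a countable decomposition
\[
M=\sum_WM_W,\qquad M_W\text{ diffuse on }W .
\]
Measures diffuse on different subspaces are mutually singular. So the decomposition is unique and additive in $M$, and $(g_*M)_{gW}=g_*M_W$ for invertible $g$. The subspaces with $M_W\ne0$ are the \emph{carriers} of $M$.

\begin{lemma}\label{lem:carriers}
Let $M$ be admissible.
\begin{enumerate}
\item Every $g$ sufficiently close to $I$ with $g_*M\le M$ preserves all carriers.
\item Let $W$ be a carrier. If $X\cdot M_W$ is a nonzero positive measure, diffuse on $U\subsetneq W$, then $Xv\notin U$ for almost every $v$ with respect to it.
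\item If $M$ is full, there is a unique finest decomposition $V=\bigoplus V^i$ such that $\bigcup V^i$ carries $M$. These \emph{components} are permuted by every invertible $g$ with $g_*M\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix a carrier $W$ and $\delta>0$ with $c=M_W(|x|>2\delta)>0$. For $g$ near $I$ we have $M_{gW}(|x|>\delta)\ge c$. Only finitely many subspaces satisfy this inequality, so $gW=W$ when $g$ is close enough to $I$. Preserving a subspace is a linear condition on $g$. Hence finitely many of these conditions imply all the others.

(2) If $XU\subset U$, then \eqref{eq:duhamel} gives $M_W(U)>0$, which is false. So $\{v\in U:Xv\in U\}$ is a proper subspace of $U$.

(3) Given two such decompositions, the intersections of their members carry $M$. They therefore span $V$ and form a common refinement. If $(V^i)$ is the finest one, then $(g^{-1}V^i)$ is another with equally many members.
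\end{proof}

The next lemma locates the mass removed by a small linear motion. If the limit lives on a subspace $U$, this mass lies exactly on short flow lines issuing from $U$.

\begin{lemma}[Magnification at an edge]\label{lem:edge}
Let $M$ be admissible, $0<\e_n\to0$, and $A_n=I-\e_nF+o(\e_n)$. Suppose that $\nu_n=\e_n^{-1}(M-A_{n*}M)\ge0$, and that the limit $\lambda=F\cdot M$ is carried by a subspace $U$. Let $\cK\subset\{v\in U:Fv\notin U\}$ be compact. Then for large $n$ the map $\Phi_n(u,v)=e^{-u\e_nF}v$ is injective on $[0,1]\times\cK$, and
\[
\eta_n(\mathcal B):=\nu_n(\Phi_n(\mathcal B))\longrightarrow(du\otimes\lambda)(\mathcal B)\quad\text{for every Borel set }\mathcal B\subset[0,1]\times\cK .
\]
\end{lemma}

\begin{proof}
For small $r\ne0$ we have $e^{-rF}\cK\cap U=\emptyset$, which gives injectivity. By compactness it suffices to work near one point $v_0\in\cK$. Choose a hyperplane $\mathcal H\supset U$ with $Fv_0\notin\mathcal H$. Near $v_0$ use the coordinates $x=e^{-rF}y$, with $r$ small and $y\in\mathcal H$.

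The equation $F\cdot M=\lambda$ becomes $\partial_rM=\delta_0\otimes\lambda$. Hence locally $M=dr\otimes\kappa+\mathbf 1_{r>0}\,dr\otimes\lambda$ for a Radon measure $\kappa$. In the coordinates $(u,y)=(r/\e_n,y)$, the measure $\e_n^{-1}M$ is the fixed measure
\[
\sigma=du\otimes\kappa+\mathbf 1_{u>0}\,du\otimes\lambda ,
\]
and $A_n$ converges locally uniformly to $(u,y)\mapsto(u+1,y)$. Therefore $\nu_n\to\mathbf 1_{0<u<1}\,du\otimes\lambda$ vaguely in these coordinates. Since $0\le\nu_n\le\sigma$, approximation in $L^1(\sigma)$ extends the convergence to all relatively compact Borel sets.
\end{proof}

\begin{lemma}[Analytic continuation]\label{lem:cont}
Let $M$ be admissible, full and indecomposable. Let $\Omega$ be a compact metric space, and let $(\omega_t)$ be a sequence which clusters at every point of $\Omega$. Let $N_\omega$ be nilpotent and $\Lambda_\omega\ne0$ admissible. Assume that $N_\omega$ is continuous in $\omega$ and that $(1\wedge|x|^2)\Lambda_\omega$ is weakly continuous in $\omega$. Put
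\[
z_\omega(s)=\int_0^se^{uN_\omega}_*\Lambda_\omega\,du .
\]
If $\theta\in(0,1)$ and $M-z_{\omega_t}(\theta^t)\in[M]$ for all large $t$, then for each $\omega$ there is $a>0$ with $M=z_\omega(a)$.
\end{lemma}

\begin{proof}
We use the test functions $\varphi(x)=p(x)e^{-|x|^2}$, where $p$ is a polynomial without constant or linear terms. They separate differences of admissible measures. The function $g\mapsto\int\varphi\,d(g_*M)$ extends holomorphically to a neighborhood of $GL(V)$. The class is stable under differentiation along linear vector fields. So if $X\cdot M$ annihilates it, then $e^{sX}_*M=M$ by analyticity.

Let $\mathfrak p$ be a complement of the Lie algebra of $K(M)$. By the above, finitely many integrals $\int\varphi_i\,d(e^X_*M)$ form an analytic chart of $\mathfrak p$ near $0$. For small $s$, let $X(s,\omega)\in\mathfrak p$ be the point with coordinates $\int\varphi_i\,d(M-z_\omega(s))$. For any test function,
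\[
f(s,\omega)=\int\varphi\,d\big(e^{X(s,\omega)}_*M-M+z_\omega(s)\big)=\sum_{k\ge0}f_k(\omega)s^k
\]
is jointly continuous, and holomorphic in $s$ on a fixed disc. By Lemma~\ref{lem:basic}, for large $t$ we have $M-z_{\omega_t}(\theta^t)=e^X_*M$ with $X\in\mathfrak p$ small. Hence $f(\theta^t,\omega_t)=0$. If $f_0,\dots,f_{k-1}$ vanish identically, this gives $f_k(\omega_t)\to0$, and so $f_k=0$. Thus $M-z_\omega(s)\in[M]$ for all $\omega$ and all small $s\ge0$.

Fix $\omega$, and let $[0,a)$ be the maximal interval of this form on which $M-z_\omega(s)\in[M]$. For $v\ne0$ the polynomial curve $e^{uN_\omega}v$ stays away from $0$. So $z_\omega(\infty)$ is not admissible, and $a<\infty$. Write $M-z_\omega(s)=g(s)_*M$. By Lemma~\ref{lem:basic}, $g(s)$ is bounded and its coset modulo $K(M)$ is continuous. Lifting this path, we may take $g$ continuous with $g(0)=I$. Since $g(s)$ maps carriers to carriers, and these are countable, it preserves each of them.

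Let $g$ be a cluster point of $g(s)$ as $s\uparrow a$. Then $g_*M=M-z_\omega(a)$. If $g$ were invertible, the chart argument for the analytic curve $g^{-1}_*(M-z_\omega(s))$ would extend the interval beyond $a$. So $g$ is singular. For each carrier, $g_*M_W\le M_W$, and hence $g|_W$ is either zero or an automorphism of $W$. Let $V'$ and $V''$ be the sums of the carriers of these two kinds. Then $gV'=0$ and $gV''=V''$, so $V=V'\oplus V''$ with $V'\neq0$. Indecomposability gives $V''=0$, that is, $g=0$.
\end{proof}

\section{\textbf{Proofs}}

\subsection{\textbf{Proof of Theorem~\ref{thm:rigid}}}\label{a:rigid}\hfill

\medskip
\noindent\textbf{Step 1: An infinitesimal equation.}
Write $M-Q^t_*M=A_{t*}M$. By Lemma~\ref{lem:basic}, the $A_t$ are bounded and cluster only in $K(M)$. Fix a complement $\mathfrak p$ of the Lie algebra of $K(M)$. Multiplying $A_t$ on the right by elements of $K(M)$, we arrange that for $t\ge t_0$
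\[
A_t=e^{-\e_tF_t},\qquad F_t\in\mathfrak p,\quad\|F_t\|=1,\quad0<\e_t\to0 .
\]
Let $\cF$ be the set of cluster points of $(F_t)$. If $F_t\to F'$ along a subsequence, then $\e_t^{-1}Q^t_*M\to F'\cdot M$. Thus $F'\cdot M$ is a positive measure, and it is nonzero because $F'\in\mathfrak p\setminus\{0\}$. Along a further subsequence $F_{t+1}\to F''$. Comparing the two limits gives $\e_{t+1}/\e_t\to c\in(0,\infty)$ and
\begin{equation}\label{eq:shift}
Q_*(F'\cdot M)=c\,F''\cdot M .
\end{equation}
In particular $\e_{t+1}\asymp\e_t$. The convex cone generated by $\cF\cdot M$ is finite dimensional, closed and pointed, and $Q_*$ maps it into itself. Brouwer's theorem gives a positive combination $F$ of elements of $\cF$ and $\theta>0$ such that
\[
Q_*(F\cdot M)=\theta\,F\cdot M\neq0 .
\]

We claim that $e^{-sX}\to0$ as $s\to\infty$ for every $X\in\cF\cup\{F\}$. By \eqref{eq:duhamel} we have $e^{-sX}_*M\le M$, so the semigroup is bounded. Along some sequence $s_n\to\infty$ it converges to a projection $P$, and it tends to $0$ on $\ker P$. The inequality $P_*M\le M$ forces $M$ to be carried by $PV\cup\ker P$. Hence $P=0$ or $P=I$. The second case contradicts \eqref{eq:duhamel}, because $X\cdot M\ne0$.

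Call a subspace \emph{invariant} if it is preserved by $Q$ and all $A_t$, $t\geq t_0$. It is then preserved by $\cF$ and $F$. A \emph{solution} is a nonzero admissible measure $M'$, on the quotient of $V$ by an invariant subspace, with $M'=A_{t*}M'+Q^t_*M'$ for $t\ge t_0$. The span of a solution is invariant. By Lemma~\ref{lem:carriers}(1), for large $t$ and all subspaces $W$,
\begin{equation}\label{eq:carrier}
M'_W-A_{t*}M'_W=Q^t_*M'_{Q^{-t}W}.
\end{equation}
Divide by $\e_t$ and pass to the limit. For each carrier $W$ and each $F'\in\cF$, we find that $F'\cdot M'_W$ is a positive measure. It is nonzero by \eqref{eq:duhamel} and the claim. Moreover $Q_*(F'\cdot M'_W)=cF''\cdot M'_{QW}$, with the same $c$ and $F''$ as in \eqref{eq:shift}.

By linearity, $Q_*(F\cdot M'_W)=\tilde F\cdot M'_{QW}$ for some $\tilde F\in\mathfrak p$ independent of $M'$ and $W$. Taking $M'=M$ and summing over $W$ shows that $\tilde F=\theta F$. So the measures $\Lambda'_W:=F\cdot M'_W$ satisfy
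\begin{equation}\label{eq:source}
M'_W=\int_0^\infty e^{-rF}_*\Lambda'_W\,dr,\qquad Q_*\Lambda'_W=\theta\Lambda'_{QW}.
\end{equation}
We call $\Lambda'=\sum_W\Lambda'_W=F\cdot M'$ the \emph{source} of $M'$. It is admissible, since $\int_0^1e^{-rF}_*\Lambda'dr\le M'$. By Lemma~\ref{lem:basic}(2), $\theta<1$ and the moduli of $Q$ on the span of any source lie in $(\theta,\theta^{1/2})$.

\medskip
\noindent\textbf{Step 2: Homogeneous solutions.}
\emph{Let $\Lambda'$ be a source with span $U'$. Let $\rho$ be the largest or the smallest modulus of $Q$ on $U'$, and define $\alpha$ by $\rho^\alpha=\theta$. Then there is a solution $M^h$ on the same quotient with $c_*M^h=c^\alpha M^h$ for all $c>0$. Its source lies in the modulus space of $\rho$, and $\rho$ is the spectral radius of $Q$ on the span of $M^h$. Furthermore, $\e_t\asymp\theta^t$.}

Scalar dilations and positive multiples of sources are sources. Hence the image of $\Lambda'$ under $Q^{\pm t}/\|Q^{\pm t}|_{U'}\|$ is a source. We take the plus sign for the largest modulus and the minus sign for the smallest. By dominated convergence in \eqref{eq:source}, the image of $\Lambda'$ under a cluster point of these maps is again a source. On its span $Q=\rho O$. Its images under the closed group generated by $O$ are sources for the same reason. Their Haar average $\bar\Lambda$ satisfies $\rho_*\bar\Lambda=\theta\bar\Lambda$. Then
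\[
\Lambda^h=\int_0^1\theta^{-s}(\rho^s)_*\bar\Lambda\,ds
\]
is the source of a homogeneous solution $M^h$.

Let $W$ be a carrier of $M^h$. The measures $M^h_W$ and $\Lambda^h_W$ are homogeneous, so \eqref{eq:source} gives $\Lambda^h_{QW}=O_*\Lambda^h_W$. All the measures $\Lambda^h_{Q^kW}$ thus have the same positive mass outside an $O$-invariant ball. Consequently $Q^pW=W$ for some $p\ge1$. For large $t\in p\bN$ put $c_t=\|Q^t|_W\|$. Then \eqref{eq:carrier} reads
\[
\e_t^{-1}(M^h_W-A_{t*}M^h_W)=\e_t^{-1}c_t^\alpha\,(Q^t/c_t)_*M^h_W .
\]
Consider any subsequence with $F_t\to F'$ and $Q^t|_W/c_t\to\Pi$. Both $F'\cdot M^h_W$ and $\Pi_*M^h_W$ are nonzero. Hence $\e_t\asymp c_t^\alpha$ on $p\bN$, and $F'\cdot M^h_W$ is diffuse on $\Pi W$.

Suppose that $Q^p|_W$ has a nontrivial Jordan block of maximal modulus. Then $\Pi W\ne W$. By Lemmas~\ref{lem:carriers}(2) and \ref{lem:edge}, there is a compact set $\cK\subset\Pi W\setminus\{0\}$ such that the sets
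\[
\mathcal E_t=\{x\in W:\operatorname{dist}(Q^tx/c_t,\cK)\le C\e_t\}
\]
have $M^h_W$-mass bounded below. For large $t$ they avoid a fixed ball around $0$. By the Jordan form, the maps $tQ^t/c_t:W\to W/\Pi W$ converge along a further subsequence to a nonzero map. Since $t\e_t\to0$, each point outside its kernel belongs to only finitely many $\mathcal E_t$. Dominated convergence gives $M^h_W(\mathcal E_t)\to0$, a contradiction.

Thus $c_t\asymp\rho_W^t$ for some $\rho_W$. Since $\e_{t+1}\asymp\e_t$, we get $\e_t\asymp\rho_W^{\alpha t}$ along all integers. So $\rho_W$ does not depend on $W$, and it is the spectral radius of $Q$ on the span of $M^h$. Each $F'\cdot M^h$, $F'\in\cF$, is a multiple of a limit of $(Q^t/\rho_W^t)_*M^h$. It is therefore carried by the modulus space of $\rho_W$. The same follows for $F\cdot M^h=\Lambda^h$, and hence $\rho_W=\rho$.

\medskip
\noindent\textbf{Step 3: The nilpotent map.}
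In this step only, $M$ is an arbitrary solution, $V$ is its span, and $\Lambda$ is its source, with span $U$.

\emph{Suppose that $Q_h=RS$, where $R$ and $S$ act as positive scalars on each modulus space. Assume that $SF=FS$, that the eigenvalues of $R$ are at most $1$, and that $R=I$ on $U$. Put $\Delta=R^{-1}Q$ and $V_k=\ker(R-\theta^k)$. Let $\pi_k$ be the spectral projection onto $V_k$, and write $\pi=\pi_0$ and $\Lambda_0=\pi_*M$. Then:}
\begin{enumerate}
\item[(a)] \emph{$V=\bigoplus_kV_k$, and \eqref{eq:blockM} holds for some $N$ with $NV_k=V_{k+1}$.}
\item[(b)] \emph{For $t\in\bZ$ we have $\theta^{-t}\Delta^t_*M=M^{O^t}$, where $M^\omega:=\int_0^\infty(\omega e^{-rF}\omega^{-1})_*\Lambda\,dr$.}
\item[(c)] \emph{There is $F'$ with $F'\cdot M=\Lambda_0$. For every such $F'$, the map $F'+N$ preserves each $V_{\le k}:=V_0\oplus\dots\oplus V_k$.}
\end{enumerate}

On $U$ define
\[
g_t(r)=\Delta^te^{-rF}\Delta^{-t}=O^tp_t(r)O^{-t},\qquad p_t(r)=e^{tJ}e^{-rF}e^{-tJ}|_U .
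\]
The map $p_t(r)$ is polynomial in $t$, and $\|g_t(r)\|\le Ct^Ce^{-cr}$ for $t\geq1$. By \eqref{eq:carrier} and \eqref{eq:source},
\begin{equation}\label{eq:nu}
\nu_{W,t}:=\theta^{-t}(M_W-A_{t*}M_W)=R^t_*M_{W,t},\qquad M_{W,t}:=\int_0^\infty g_t(r)_*\Lambda_W\,dr .
\end{equation}
All limits below are taken along a sequence $t\to\infty$ for which $O^t\to I$ and $\theta^{-t}(I-A_t)$ converges. Such a sequence exists by Step~2.

\smallskip
\emph{The component in $V_0$.} Take a smooth function which vanishes for $|x|\le\frac12$ and equals $1$ for $|x|\ge1$, with values in $[0,1]$. Testing $M-A_{t*}M$ with its dilates gives, for large $t$ and all $a>0$,
\[
\sum_W\nu_{W,t}(|x|>a)\le C\,M(|x|>a/4).
\]
So no mass escapes to infinity. If $\pi p_t(r)$ had positive degree in $t$, its leading coefficient would give $|\pi g_t(r)v|\to\infty$ on a set of positive $dr\otimes\Lambda$-measure. Since $\pi R^t=\pi$, this contradicts \eqref{eq:nu}. Hence $\pi p_t(r)=\pi e^{-rF}|_U$.

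As $R^t-\pi$ is exponentially small, both $\nu_{W,t}$ and $\pi_*M_{W,t}$ converge to $\lambda_W:=\pi_*M_W$. For a carrier $W$ this limit is nonzero by Step~1. It is diffuse on $U_W:=\pi W$, and $U_W\subset W$ because $W$ carries $\nu_{W,t}$. In particular $M_W(\ker\pi)=0$.

The limit $F''$ of $\theta^{-t}(I-A_t)$ satisfies $F''\cdot M=\Lambda_0$. Let $F'$ be any map with this property. For large $t$, the map $e^{-\theta^t(F'-F'')}$ preserves $M$ and hence each $M_W$. Multiplying $A_t$ on the right by it does not change $\nu_{W,t}$. So in \eqref{eq:nu} we may assume $A_t=I-\theta^tF'+o(\theta^t)$. Then $F'W\subset W$ and $F'\cdot M_W=\lambda_W$.

\smallskip
\emph{The other components.} Fix a carrier with $U_W\ne W$. By Lemma~\ref{lem:carriers}(2), the compact sets $\cK\subset U_W$ allowed in Lemma~\ref{lem:edge} exhaust $\lambda_W$. By that lemma and \eqref{eq:nu}, $M_{W,t}$ dominates the image of $\eta_t$ under
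\[
(u,v)\mapsto\gamma_t(u)v,\qquad\gamma_t(u):=R^{-t}e^{-u\theta^tF'}|_{U_W},
\]
where $\eta_t\to du\otimes\lambda_W$ setwise on $[0,1]\times\cK$.

Let $P_a$ be the spectral projection of $R$ for an eigenvalue $a$. If $P_aF'^k$ vanishes on $U_W$ for all $k$, then $P_a\gamma_t=0$. Otherwise let $k$ be the least exponent for which it does not vanish. Then
\[
P_a\gamma_t(u)=(\theta^k/a)^t\Big(\frac{(-u)^k}{k!}P_aF'^k+O(\theta^t)\Big).
\]
Suppose $a<\theta^k$. Choose $\cK$ of positive measure and disjoint from $\ker(P_aF'^k)$, and restrict to $u\ge\frac12$. We find that $M_{W,t}(|x|>e^{\delta t})$ is bounded below for some $\delta>0$. But this quantity tends to $0$, by the polynomial bound on $g_t$ and the admissibility of $\Lambda$. Hence $a\ge\theta^k$. It follows that
\begin{equation}\label{eq:gamma}
\begin{gathered}
P_aF'^j=0\ \text{ on }U_W\quad\text{whenever }a<\theta^j,\\
\gamma_t(u)\to\gamma(u):=\sum_{j\ge0}\frac{(-u)^j}{j!}\pi_jF'^j\quad\text{on $U_W$, uniformly in }u\in[0,1].
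\end{gathered}
\end{equation}

Let $0\le\varphi\in C_c(V_0\setminus\{0\})$. The total mass of $\varphi(\pi x)M_{W,t}(dx)$ tends to $\int\varphi\,d\lambda_W$. Since $\pi\gamma(u)=I$ on $U_W$, the images of the $\eta_t$ account for all but an arbitrarily small part of this mass when $\cK$ is large. Therefore, weakly as finite measures,
\begin{equation}\label{eq:weak}
(\varphi\circ\pi)\,M_{W,t}\longrightarrow(\varphi\circ\pi)\int_0^1\gamma(u)_*\lambda_W\,du .
\end{equation}
If instead $U_W=W$, then $W\subset V_0$, $\gamma(u)=I$ on $W$, and $M_{W,t}=\nu_{W,t}$. So \eqref{eq:gamma} and \eqref{eq:weak} hold for every carrier.

\smallskip
\emph{Conclusion.} Suppose that $p_t(r)$ has positive degree in $t$. Then for some $W$, on a set of positive $dr\otimes\Lambda_W$-measure, $|g_t(r)v|\to\infty$ while $\pi g_t(r)v\to\pi e^{-rF}v\neq0$. This contradicts the tightness in \eqref{eq:weak}. Thus $p_t(r)=e^{-rF}|_U$, which proves (b) and shows that $M_{W,t}\to M_W$. Summing the limits in \eqref{eq:weak} over $W$ gives
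\[
M=\int_0^1\gamma(u)_*\Lambda_0\,du .
\]
As $M$ spans $V$, we get $V=\bigoplus V_k$ and $V_k=\pi_kF'^kV_0$. The spaces $U_W$ span $V_0$, so \eqref{eq:gamma} gives $F'^kV_0\subset V_{\le k}$. Hence $V_{\le k}=\sum_{j\le k}F'^jV_0$, and $F'V_{\le k}\subset V_{\le k+1}$. Define $N=-\pi_{k+1}F'$ on $V_k$. Then $\gamma(u)=e^{uN}$ on $V_0$, which proves (a). Since $M$ determines $N$, this map does not depend on $F'$, and (c) follows.

\medskip
\noindent\textbf{Step 4: Step 3 applies to the original measure.}
For the solution $M^h$ of Step~2 we can take $S=\rho I$. By (a), all moduli of $Q$ on the span of $M^h$ lie in the class $\{\rho\theta^k:k\ge0\}$. These classes are disjoint for distinct $\rho\in(\theta,\theta^{1/2})$. Let $V(\rho)\subset V$ be the sum of the modulus spaces belonging to the class of $\rho$.

Start from the original $M$ and use the largest modulus in Step~2. Divide by the span of $M^h$. Unless the quotient is zero, the image of $M$ is a full solution on it, and its source is the image of $F\cdot M$. Repeating this, we obtain a chain of invariant subspaces. Its successive quotients belong to classes $\rho_1\ge\rho_2\ge\cdots$. Hence $V=\bigoplus V(\rho)$, and each $\bigoplus_{\rho'\ge\rho}V(\rho')$ is invariant.

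Using the smallest modulus instead shows that each $\bigoplus_{\rho'\le\rho}V(\rho')$ is invariant. So every $V(\rho)$ is invariant. Let $S=\rho$ on $V(\rho)$. The assumptions of Step~3 then hold for $M$.

\medskip
\noindent\textbf{Step 5: The rotational part.}
Let $\Omega$ be the closed group generated by $O$. The measures $M^\omega$, $\omega\in\Omega$, are full, because $\omega U=U$ and $\sum_kF^kU=V$. By dominated convergence, $M^\omega$ and $\Lambda_\omega:=\pi_*M^\omega$ are continuous in $\omega$ in the sense of Lemma~\ref{lem:cont}. By (a) and (b),
\[
M^{O^t}=\int_0^1\exp(u\Delta^tN\Delta^{-t})_*\Lambda_{O^t}\,du,\qquad\Lambda_{O^t}=\theta^{-t}Q^t_*\Lambda_0,\qquad t\in\bZ .
\]
The maps $\Delta^tN^k\Delta^{-t}|_{V_0}$ are bounded for $t\in\bZ$. Otherwise, since every $\Lambda_\omega$ spans $V_0$, mass would escape to infinity in the compact family $(M^\omega)$. A vector with a bounded two-sided orbit under a linear map is fixed by the positive diagonalizable and unipotent factors of that map. Therefore $Se^J$ commutes with each $N^k$ on $V_0$, and hence with $N$.

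Put $N_\omega=\omega N\omega^{-1}$. Since $RNR^{-1}=\theta N$, we have $Q^tNQ^{-t}=\theta^tN_{O^t}$. In the notation of Lemma~\ref{lem:cont} this gives $Q^t_*M=z_{O^t}(\theta^t)$. The lemma yields $M=z_O(a)$ for some $a>0$. By the uniqueness in \eqref{eq:blockM},
\[
\Lambda_0=a\Lambda_O,\qquad N=aN_O .
\]
Thus $\Lambda_{O^t}=a^{-t}\Lambda_0$. Letting $O^t\to I$ gives $a=1$. Hence $Q_*\Lambda_0=\theta\Lambda_0$ and $QN=\theta NQ$.

\medskip
\noindent\textbf{Step 6: Operator stability.}
Let $E$ act as $k$ on $V_k$. Differentiating $sD_{s*}M=\int_0^se^{uN}_*\Lambda_0\,du$ at $s=1$ gives $M+E\cdot M=e^N_*\Lambda_0$. Also $N\cdot M=e^N_*\Lambda_0-\Lambda_0$. Therefore
\[
Y\cdot M=M\iff(Y+E-N)\cdot M=\Lambda_0 .
\]
By (c), such maps $Y$ exist, and all of them preserve the flag $(V_{\le k})$. Fix one. The map $e^ND_{-1}$ sends $e^{uN}v$ to $e^{(1-u)N}v$ for $v\in V_0$, so it preserves $M$. Conjugating $Y$ by it shows that $e^{-N}Ye^N$ also preserves the flag. Put
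\[
\bar Y=\int_0^1e^{-uN}Ye^{uN}du,\qquad B=\sum_k\pi_k\bar Y\pi_k .
\]
The commutator $[\bar Y,N]=e^{-N}Ye^N-Y$ preserves the flag. Its component from $V_k$ to $V_{k+1}$ is $[B,N]|_{V_k}$, so $B$ commutes with $N$.

Test $Y\cdot M=M$ with $\varphi\circ\pi$, where $\varphi\in C^\infty_c(V_0\setminus\{0\})$. This is allowed because $|x|\le C|\pi x|$ on the support of $M$. We obtain $B\cdot\Lambda_0=\Lambda_0$, that is, $a^B_*\Lambda_0=a\Lambda_0$ for $a>0$. By Lemma~\ref{lem:basic}(1), $a^B\to0$ on $V_0$ as $a\to0$. By Lemma~\ref{lem:basic}(2), the eigenvalues of $B$ on $V_0$ have real parts in $(\frac12,1)$. The same then holds on $V_k=N^kV_0$. The centered pure jump L\'evy process with L\'evy measure $\Lambda_0$ completes the block. \qed

\subsection{\textbf{Proof of Theorem~\ref{thm:main}}}\label{a:main}\hfill

\medskip
\noindent\textbf{(iii) implies (i).}
By \eqref{eq:Qaction}, $QZ^i[a,a']\eqd Z^{\tau(i)}[\theta_ia,\theta_ia']$. So the component of $Q^l(\xi_1-\bE\xi_1)$ in $V^j$ has the law of $Z^j[s_j(l+1),s_j(l)]$. Summing independent copies gives the description of $\mu_t$. By Lemma~\ref{lem:basic}(2), applied to a power of $Q$, we have $s_j(t)\to0$. Thus the component of $\mu$ in $V^j$ is the law of $Z^j[0,1]$, which is operator-stable with exponent $B_j$.

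Let $\Sigma_t$ and $\Sigma$ be the covariances of the components of $\mu_t$ and $\mu$ in $G$. By Hypothesis~\ref{h:xi}, $\Sigma$ is invertible on $G$. By \eqref{eq:T}, $\mu_t=A_{t*}\mu$ for
\begin{equation}\label{eq:At}
A_t=\Sigma_t^{1/2}\Sigma^{-1/2}\oplus\bigoplus_jT_j(s_j(t)).
\end{equation}
Clearly (i) implies (ii). We now assume (ii) and prove (iii). Let $\Sigma$ and $M$ be as in Lemma~\ref{lem:ID}. Let $G$ be the range of $\Sigma$ and $V$ the span of $M$. Then $G+V=\bR^d$. By \eqref{eq:triple}, both spaces are preserved by $A_t$ and $Q^t$ for large $t$, and hence by $Q$.

\medskip
\noindent\textbf{The jump part.}
Let $V^1,\dots,V^b$ be the components of $M$, and $M^j$ the corresponding restrictions. By Lemma~\ref{lem:carriers}(3), all large powers of $Q$ permute the components. So $Q$ acts on them by a permutation $\tau$, of order $\ell$, say. After right multiplication by elements of $K(M)$, the maps $A_t|_V$ tend to $I$ and therefore fix each component. Hence
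\[
M^j-Q^t_*M^{\tau^{-t}(j)}\in[M^j]\quad\text{for large }t .
\]
Apply Theorem~\ref{thm:rigid} to $Q^\ell$ and $M^j$. We get blocks $(V^j,N_j,L^j)$ and numbers $\vartheta_j\in(0,1)$. Let $\Lambda^j$ be the L\'evy measure of $L^j$, and put $z^j(s)=\int_0^se^{uN_j}_*\Lambda^jdu$. Then $M^j=z^j(1)$ and $Q^\ell_*z^j(s)=z^j(\vartheta_js)$.

Let $j=\tau(i)$. The times $\ell t+1$ give $M^j-Q_*z^i(\vartheta_i^t)\in[M^j]$. Lemma~\ref{lem:cont}, with $\Omega$ a single point, yields $M^j=Q_*z^i(1/\theta_i)$ for some $\theta_i>0$. Applying $Q^{\ell t}$ gives
\[
z^j(\vartheta_j^t)=Q_*z^i(\vartheta_i^t/\theta_i).
\]
Since $s^{-1}z^j(s)\to\Lambda^j$ as $s\to0$, we get $\vartheta_i=\vartheta_j$ and $Q_*\Lambda^i=\theta_i\Lambda^j$. The space $V^i_k$ is the part of $V^i$ where $Q^\ell$ has moduli in $(\vartheta_i^{k+1},\vartheta_i^{k+1/2})$. So $Q$ respects the gradings, and the uniqueness in \eqref{eq:blockM} gives $QN_i=\theta_iN_jQ$. This proves \eqref{eq:Qaction}.

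\medskip
\noindent\textbf{The spaces $G$ and $V$ are complementary.}
Suppose $H=G\cap V\ne\{0\}$. Let $t=\ell n$ be large. Let $q$ and $q_t$ be the quadratic forms on $G$ inverse to $\Sigma$ and $\Sigma-Q^t\Sigma(Q^t)^T$. By \eqref{eq:triple}, $q_t\circ A_t=q$.

Choose a $K(M)$-invariant positive definite form $\beta$ on $V$ for which the components are orthogonal. Put $T_t=\bigoplus_jT_j(\vartheta_j^n)$ and $\beta_t=\beta\circ T_t^{-1}$. Since $T_{t*}M=A_{t*}M$, we have $\beta_t\circ A_t=\beta$. As $A_tH=H$, the trace of $\beta_t|_H$ relative to $q_t|_H$ is a positive constant.

The entries of $(q_t|_H)^{-1}$ are quotients of exponential polynomials in $n$. By \eqref{eq:T}, the entries of $\beta_t$ are linear combinations of terms $s^a(1-s)^{-e}\log^k(1-s)$, with $s=\vartheta_j^n$ and integers $a,k\geq0$. Here $e$ is an integer plus a sum of two eigenvalues of $B_j$. Such a sum has real part in $(1,2)$, so $e\notin\bZ$. Clearing denominators gives, for large $n$, a finite identity
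\begin{equation}\label{eq:mono}
P_0(n)=\sum_iP_i(n)\,(1-a_i^n)^{-e_i}\log^{k_i}(1-a_i^n),\qquad a_i\in(0,1),\quad e_i\notin\bZ,
\end{equation}
with exponential polynomials $P_i$ and $P_0\not\equiv0$.

Expand both sides into series of terms $n^k\lambda^n$. Only finitely many terms have $|\lambda|$ above any positive threshold, so the coefficients on the two sides agree. Fix a power $k$ and a phase $\lambda/|\lambda|$ occurring in $P_0$. Keep only the terms with this power and phase, and cancel their common factor. Since the $a_i$ are positive, the result has the form \eqref{eq:mono}, with each $P_i$ now a linear combination of exponentials with positive bases. It holds coefficientwise, and hence for all real $n>0$.

Continue this identity analytically around $n=0$. The left side is single valued. Each term on the right is a generalized eigenvector of the monodromy, with eigenvalue $e^{-2\pi\mathsf ie_i}\neq1$. So both sides vanish, a contradiction. Hence $\bR^d=G\oplus V$.

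\medskip
\noindent\textbf{The noise.}
By \eqref{eq:conv}, the characteristic functions satisfy $|\widehat\mu|\le|\widehat{Q_*\mu}|$. Projecting onto $G$ gives $Q\Sigma Q^T\le\Sigma$. Projecting onto $V_0^{\tau(i)}$ gives $\theta_i\le1$. Finally, $\widehat{\mu_1}=\widehat\mu/\widehat{Q_*\mu}$ is the characteristic function of \eqref{eq:noise}, where $\zeta$ has covariance $\Sigma-Q\Sigma Q^T$. \qed

\subsection{\textbf{Proofs of the corollaries and of Theorem~\ref{thm:rates}}}\label{a:rest}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
In any block there is $\kappa>\frac12$ with $|a^Bv|\ge ca^\kappa|v|$ for $a\ge1$. Hence $\Lambda_0(|x|>ca^\kappa)\ge a^{-1}\Lambda_0(|x|>1)>0$. So the moment of order $1/\kappa<2$ of $X_\infty$ would be infinite. The moment assumption therefore forces $b=0$. The converse is the case $b=0$ of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arp}]
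The noise is $\epsilon_te_1$, and $e_1$ is a cyclic vector of the companion matrix $Q$. So both hypotheses hold. Assume ergodic interpolation with non-Gaussian noise. Then some $\theta_i<1$. The vector $Z^{\tau(i)}[\theta_i,1]$ spans its block, so this block is the line $\bR e_1$, and $\epsilon_1$ is $\alpha$-stable with $1<\alpha<2$.

The images of this line under powers of $Q$ are blocks, and they span $\bR^p$. They thus form a cycle of length $p$, and $Q^pe_1=ce_1$ for some $c$. By cyclicity the characteristic polynomial is $z^p-c$. Hence $\varphi_1=\dots=\varphi_{p-1}=0$ and $c=\varphi_p$. The relation $\varphi_pL_1\eqd L_\vartheta$, for some $\vartheta>0$, forces symmetry if $\varphi_p<0$.

Conversely, in case (2) put $\vartheta=|\varphi_p|^\alpha$ and choose $L$ with $L_{1-\vartheta}\eqd(\epsilon_1-\bE\epsilon_1)e_1$. Take the lines $\bR Q^ke_1$ with the processes $Q^kL$, for $0\le k<p$. Let the last $\theta_k$ equal $\vartheta$ and the others equal $1$. Then (iii) holds.
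\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By \eqref{eq:At}, $\|A_t-I\|\le C\delta_t$. The vector $m+Q^t(x-m)+A_t(X_\infty-m)$ has the law of $X_t(x)$. Coupling it with $X_\infty$ gives the upper bound.

Comparing the means of the projections gives $S\cW_1(X_t(x),X_\infty)\ge c|Q^t(x-m)|$. Put $\psi=-\log|\widehat\mu|$. The function $y\mapsto e^{\mathsf iy}$ is $1$-Lipschitz. So for unit vectors $v$, \eqref{eq:conv} gives
\[
\cW_1(\langle v,X_t(x)\rangle,\langle v,X_\infty\rangle)\ge|\widehat{\mu_t}(v)|-|\widehat\mu(v)|\ge|\widehat\mu(v)|\,\psi((Q^t)^Tv).
\]
The factor $|\widehat\mu(v)|$ is bounded below on the sphere, and
\[
\psi((Q^t)^Tv)=\tfrac12\langle v,Q^t\Sigma(Q^t)^Tv\rangle+\sum_j\int_0^{s_j(t)}\!\!\int\big(1-\cos\langle v,e^{uN_j}y\rangle\big)\Lambda^j(dy)\,du .
\]
The spherical average of the first term is at least $c\|Q^t|_G\|^2$. The spherical average of each inner integral is positive and continuous in $u\in[0,1]$. Hence $S\cW_1(X_t(x),X_\infty)\ge c\delta_t$, and the lower bound follows.

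Finally, $\rho(Q|_G)^2<\rho(Q)$. Also $s_j(t)\asymp\vartheta_j^{t/\ell}$, where $Q^\ell_*\Lambda^j=\vartheta_j\Lambda^j$. By Lemma~\ref{lem:basic}(2), $\vartheta_j<\rho(Q)^\ell$. This proves the last assertion.
\end{proof}

\end{document}
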